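\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loc}{\mathrm{loc}}

\title{Convergence beyond first order for the optimal control of elliptic surface PDEs with pointwise bounds on the state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the piecewise linear finite element approximation of a linear-quadratic control problem on a closed surface with a pointwise bound on the state. The known error estimates for the control on quasi-uniform meshes stop at order one. For distributed controls we prove the order $3/2$ if the active set is the closure of a Lipschitz open set, and the order $5/4$ if it is any finite union of closures of domains. If the optimal control lies in $W^{1,s}$, $2<s\le\infty$, and the state touches the bound to second order, we prove the order $\frac32-\frac1{2s-2}$. Examples show that this exponent and the exponent $3/2$ are sharp, and that the contact condition cannot be omitted. For $s<2$ we remove the logarithm from the known estimate.
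\end{abstract}

\section{Introduction}
Equations on surfaces describe quantities which live on a membrane or on a fluid interface, such as the concentration of a surfactant. When such a quantity is controlled, it often has to stay below a threshold. The model problem is a linear-quadratic optimization problem for the equation $Ay:=-\Delta_Sy+y=Bu$ on a closed surface $S$, with the bound $y\le b$.

Ahmad Ali, Hinze and Kr\"oner \cite[Theorem 7.1]{AHK} discretize this problem with linear surface finite elements. They bound $\|u-u_h\|_U+\|y-y_h\|_{H^1}$ by $ch^{1/2}$ in general, and by
\begin{equation}\label{old}
ch^{\frac32-\frac1s}\sqrt{|\log h|}\qquad\text{if } Bu\in W^{1,s}(S),\quad 1<s<2 .
\end{equation}
They obtain $ch|\log h|$ if $Bu$ and $Bu_h$ are uniformly bounded.

In planar domains the order $1-\varepsilon$ goes back to \cite{DH,Meyer}. Casas, Mateos and Vexler \cite{CMV} prove the rate $h|\log h|$ for distributed controls. The reformulation as a fourth order variational inequality gives order one for several methods, up to a logarithm in the case of linear elements; see \cite{BS,BGS} and the survey \cite{Brenner}. Higher orders for the state are obtained in special situations in \cite{NW}, and the multiplier belonging to a smooth active set is described in \cite{BK}. We know of no earlier estimate of order greater than one for a distributed control on quasi-uniform meshes when the bound is imposed everywhere and has a nonzero multiplier.

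We show that the order is greater than one for a large class of problems. To describe the result, let $U=U_{ad}=L^2(S)$, let $B$ be the identity, $u_0\in H^2(S)$, and let $b$ be constant. Then the scheme of \cite{AHK} satisfies
\[
\|u-u_h\|_{L^2}+\|y-y_h\|_{L^2}\le ch^\sigma,\qquad \|y-y_h\|_{H^1}\le ch
\]
on every quasi-uniform family of meshes, where $\sigma$ depends on the active set $K=\{y=b\}$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c}
assumption & $\sigma$\\ \hline
$K$ is the closure of its interior and $u\in W^{1,s}(S)$, $2<s\le\infty$ & $\frac32-\frac1{2s-2}$\\
$K$ is a finite union of closures of connected open sets & $\frac54$\\
$K$ is the closure of an open set with Lipschitz boundary & $\frac32$
\end{tabular}
\end{center}
The first exponent is larger than the formal continuation $\frac32-\frac1s$ of \eqref{old}. In the other two cases no regularity of $u$ is assumed. We need no strict complementarity, and the mesh need not resolve $\partial K$.

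These estimates follow from Theorem \ref{main}, which allows general $U$, $U_{ad}$, $B$ and $b$. Its first part removes the logarithm from \eqref{old} in the setting of \cite{AHK}. Its second part gives the orders above one. That part requires that the control can be varied freely near $K$ and that the contact is of second order. For nonconstant $b$ it also requires that the discrete bound is the finite element projection of $b$ instead of the interpolant.

The usual proofs bound the squared error by the $L^\infty$-error of the state equation, so they cannot pass order one. We construct instead a feasible discrete state which coincides with the discrete bound on the support of the multiplier. To this end we decompose $b-y$ along a Whitney covering, and we project, shift and cut off each piece separately. The pieces are small because a nonnegative function with a vanishing second order Taylor polynomial cannot have a cubic term.

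Section \ref{s2} states the problem and Section \ref{s3} fixes the finite element setting. Section \ref{s4} provides local and $L^\infty$-estimates, and Section \ref{s5} the regularity theory. The discrete problem and the feasible state are the subject of Section \ref{s6}. The error estimates are proved in Section \ref{s7} and their sharpness in Section \ref{s8}.

\section{The optimization problem}\label{s2}
Let $S\subset\R^3$ be a smooth, closed, connected, embedded surface. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(S)$, $\|\cdot\|_Z$ for the norm of $L^2(Z)$, and $\|\cdot\|_\infty$ for that of $L^\infty(S)$. Let $A=-\Delta_S+1$ and $G=A^{-1}:L^2(S)\to H^2(S)$. Let $U$ be a Hilbert space, $U_{ad}\subset U$ closed and convex, and $B:U\to L^2(S)$ linear and bounded. The problem is
\begin{equation}\label{P}
\min_{v\in U_{ad}}\ \frac12\|GBv-y_0\|^2+\frac\alpha2\|v-u_0\|_U^2\qquad\text{subject to}\quad GBv\le b .
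\end{equation}
Here $\alpha>0$, $y_0\in L^2(S)$, $u_0\in U$ and $b\in W^{2,\infty}(S)$. (The proof in \cite{AHK} also uses that the interpolation error of $b$ is $O(h^2)$.) As in \cite{AHK} we assume that
\begin{equation}\label{slater}
GB\bar u<b\quad\text{on $S$ for some }\bar u\in U_{ad}.
\end{equation}
Problem \eqref{P} has a unique solution $u$, and we put $y=GBu$. The following optimality system is \cite[Theorem 2.1]{AHK}; it rests on \cite[Theorem 5.2]{Casas}. By convexity it is also sufficient.

\begin{theorem}\label{kkt}
There are a finite measure $\mu\ge0$ on $S$ and $p\in L^2(S)$ such that $\int_S(b-y)\,d\mu=0$ and
\begin{align}
(p,Az)&=\ell(z):=(y-y_0,z)+\int_Sz\,d\mu&&\forall z\in H^2(S),\label{adj}\\
(\lambda,v-u)_U&\ge0,\quad\text{where }\lambda:=B^*p+\alpha(u-u_0),&&\forall v\in U_{ad}.\label{vi}
\end{align}
\end{theorem}

Throughout the paper
\[
w=b-y\ge0,\qquad K=\{w=0\},\qquad \Lambda=\supp\mu\subset K .
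\]
Functions on subsets of $S$ are extended by zero. For the orders above one we use the following condition.
\begin{itemize}
\item[(C)] There are an open set $\omega\supset K$, a bounded linear map $E:L^2(\omega)\to U$ and $\delta_0>0$ such that $BEg=g$ for all $g$, and $u+Eg\in U_{ad}$ whenever $\|g\|_\infty\le\delta_0$.
\end{itemize}
Inserting $u\pm Eg$ in \eqref{vi}, we see that (C) implies
\begin{equation}\label{lam}
(\lambda,Eg)_U=0\qquad\forall g\in L^2(\omega).
\end{equation}
The main example is that of distributed controls.
\begin{itemize}
\item[(D)] $U=L^2(S_0)$ with $S_0\subset S$ open, (C) holds with $\omega\subset S_0$, the maps $B$ and $E$ are the extensions by zero, and $u_0,Ab\in H^2(\omega)$.
\end{itemize}
For $U_{ad}=U=L^2(S)$ and $B=\mathrm{id}$, this only asks that $u_0$ and $Ab$ are of class $H^2$ near $K$. Box constraints on the control are allowed if $u$ keeps a positive distance from them near $K$. Under (D), identity \eqref{lam} gives
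\begin{equation}\label{pu}
p=\alpha(u_0-u),\qquad Aw=Ab-u\qquad\text{in }\omega .
\end{equation}

\section{Finite Elements on Surfaces}\label{s3}
Let $S_h$ be a polyhedral surface whose nodes lie on $S$ and which is mapped bijectively onto $S$ by the closest point projection. By means of this map we identify triangles and functions on $S_h$ with their lifts to $S$. Let $h$ be the largest diameter of a lifted triangle. The family is quasi-uniform: each flat triangle contains a disc of radius $\gamma_0h$, with $\gamma_0>0$ fixed. We always take $h$ sufficiently small. Constants $c$ may depend on $S$, $\gamma_0$, the data, the solution and the exponents, but not on $h$.

Let $X_h$ be the space of continuous, piecewise linear functions and $I_h$ the nodal interpolation. Put $a(v,z)=\int_S\langle\nabla v,\nabla z\rangle+vz$. The counterparts of $(\cdot,\cdot)$ and $a$ on $S_h$ have the form
\[
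(v,z)_h=\int_Sm_hvz,\qquad a_h(v,z)=\int_S\langle M_h\nabla v,\nabla z\rangle+m_hvz
\]
with $M_h$ symmetric. By \cite{Dziuk} and scaling we have, for every triangle $\tau$,
\begin{gather}
\|m_h-1\|_\infty+\|M_h-\mathrm{id}\|_\infty\le ch^2,\label{geo}\\
\|z-I_hz\|_\tau+h\|z-I_hz\|_{H^1(\tau)}+h\|z-I_hz\|_{L^\infty(\tau)}\le ch^2\|z\|_{H^2(\tau)},\label{int}
\end{gather}
and the usual inverse inequalities hold. On a flat triangle only second derivatives enter the interpolation error, and those of $\varphi\in X_h$ vanish. Hence, for smooth $\eta$,
\begin{equation}\label{super}
\|\eta\varphi-I_h(\eta\varphi)\|_{H^1(\tau)}\le ch\,\big\|\,|\nabla\eta||\nabla\varphi|+(|\nabla\eta|+|\nabla^2\eta|)|\varphi|\,\big\|_\tau .
\end{equation}
We define $G_hf\in X_h$ and $R_hz\in X_h$ by
\[
a_h(G_hf,\varphi)=(f,\varphi)_h,\qquad a_h(R_hz,\varphi)=a_h(z,\varphi)\qquad\forall\varphi\in X_h .
\]

\begin{lemma}
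There holds
\begin{gather}
\|z-R_hz\|+h\|z-R_hz\|_{H^1}\le ch^k\|z\|_{H^k},\qquad k=1,2,\label{ritz}\\
\|G_hAz-R_hz\|_{H^1}\le ch^2\|z\|_{H^2},\label{GR}\\
\|Gf-G_hf\|+h\|Gf-G_hf\|_{H^1}+h\|Gf-G_hf\|_\infty\le ch^2\|f\|.\label{Gh}
\end{gather}
\end{lemma}
\begin{proof}
The $H^1$-bound for $e=z-R_hz$ is C\'ea's lemma. With $\psi=Ge$ we have
\[
\|e\|^2=a_h(e,\psi-I_h\psi)+(a-a_h)(e,\psi)\le ch\|e\|_{H^1}\|e\|,
\]
which gives \eqref{ritz}. Estimate \eqref{GR} follows from \eqref{geo} and $a_h(G_hAz-R_hz,\varphi)=(Az,\varphi)_h-a_h(z,\varphi)$. This also bounds the first two terms in \eqref{Gh}. For the third one insert $I_hGf$ and use \eqref{int} and an inverse inequality.
\end{proof}

\section{Local estimates and $L^\infty$-estimates for FE approximations}\label{s4}
We write $D(x,r)$ for a geodesic disc and $Z^r$ for the open $r$-neighborhood of a set $Z$. A \emph{cutoff of scale $r$} is a smooth function $0\le\eta\le1$ with $|\nabla^k\eta|\le cr^{-k}$, $k=1,2$. We call $\phi\in X_h$ \emph{discretely harmonic} in an open set if $a_h(\phi,\varphi)=0$ for all $\varphi\in X_h$ supported in that set. An \emph{elementwise linear} function is linear on each triangle but may be discontinuous. The next proof uses the superapproximation technique of \cite{NS,DGS}.

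\begin{lemma}\label{cut}
Let $4h\le r\le1$, let $\eta$ be a cutoff of scale $r$, and let $Z$ be the union of the triangles on which $\eta$ is not constant. For each $\phi\in X_h$ there is an elementwise linear $g$, vanishing outside $Z$, such that
\begin{gather}
a_h(I_h(\eta\phi),\varphi)=a_h(\phi,I_h(\eta\varphi))+(g,\varphi)_h\qquad\forall\varphi\in X_h,\label{comm}\\
\|g\|\le c\big(r^{-1}\|\nabla\phi\|_Z+r^{-2}\|\phi\|_Z\big).\label{comm2}
\end{gather}
If $\phi$ is discretely harmonic in $Z^r$, then $\|g\|\le cr^{-2}\|\phi\|_{Z^r}$.
\end{lemma}
\begin{proof}
Let $T$ be the bracket in \eqref{comm2}. The difference $a_h(I_h(\eta\phi),\varphi)-a_h(\phi,I_h(\eta\varphi))$ equals
\[
a_h(I_h(\eta\phi)-\eta\phi,\varphi)-a_h(\phi,I_h(\eta\varphi)-\eta\varphi)+\int_S\langle M_h\nabla\eta,\phi\nabla\varphi-\varphi\nabla\phi\rangle .
\]
All integrands vanish outside $Z$. By \eqref{super} and $h\|\varphi\|_{H^1(Z)}\le c\|\varphi\|_Z$, the first two terms are bounded by $cT\|\varphi\|_Z$. So is the error made by replacing $M_h$ by the identity in the third term. After this replacement the third term equals $-\int_S\varphi\,(\phi\Delta_S\eta+2\langle\nabla\eta,\nabla\phi\rangle)$, which obeys the same bound. The Riesz representation theorem in $X_h|_Z$ now yields $g$.

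Let $\phi$ be discretely harmonic in $Z^r$. Take a cutoff $\zeta$ of scale $r$ which equals $1$ on $Z$ and is supported in $Z^{r/2}$. By \eqref{super}, $|\nabla(\zeta^2)|\le c\zeta/r$ and an inverse inequality,
\[
a_h(\phi,\zeta^2\phi)=a_h\big(\phi,\zeta^2\phi-I_h(\zeta^2\phi)\big)\le c\|\phi\|_{Z^r}\big(r^{-1}\|\zeta\nabla\phi\|+r^{-2}\|\phi\|_{Z^r}\big).
\]
The left-hand side is at least $\frac12\|\zeta\nabla\phi\|^2-cr^{-1}\|\phi\|_{Z^r}\|\zeta\nabla\phi\|$. Hence $\|\nabla\phi\|_Z\le cr^{-1}\|\phi\|_{Z^r}$.
\end{proof}

\begin{lemma}\label{mean}
If $\phi\in X_h$ is discretely harmonic in $D(x,\rho)$, $0<\rho\le\operatorname{diam}S$, then $|\phi(x)|\le c\rho^{-1}\|\phi\|$.
\end{lemma}
\begin{proof}
We may assume $\rho\le1$. For $\rho\le16h$ the claim is an inverse inequality. Otherwise let $r=\rho/4$, and let $\eta$ be a cutoff of scale $r$ which equals $1$ on $D(x,r)$ and is supported in $D(x,2r)$. Lemma \ref{cut} gives $I_h(\eta\phi)=G_hg$ with $\|g\|\le cr^{-2}\|\phi\|$. By \eqref{Gh} and $\|I_h(\eta\phi)\|\le c\|\phi\|$, the function $z=Gg$ satisfies
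\[
\|z\|\le c\|\phi\|,\qquad\|z\|_{H^2}\le cr^{-2}\|\phi\|,\qquad|z(x)-\phi(x)|\le chr^{-2}\|\phi\| .
\]
Agmon's inequality $\|z\|_\infty^2\le c\|z\|\,\|z\|_{H^2}$ completes the proof.
\end{proof}

The next estimate is of a familiar type, cf.\ \cite{Schatz,Demlow}. We include a proof because we need it on a surface and without a logarithm.

\begin{lemma}\label{linf}
For $2\le q<\infty$ there holds $\|z-G_hAz\|_\infty\le ch^{2-2/q}\|z\|_{W^{2,q}}$.
\end{lemma}
\begin{proof}
Let $\|z\|_{W^{2,q}}=1$. For $\varphi\in X_h$ we have $\|\varphi\|_\infty\le ch^{-2/q}\|\varphi\|_{L^q}\le ch^{-2/q}\|\varphi\|_{H^1}$. By \eqref{GR} it therefore suffices to estimate $z-R_hz=\xi-R_h\xi$, where $\xi=z-I_hz$. From \eqref{int} and H\"older's inequality we get $\|\xi\|_\infty\le ch^{2-2/q}$.

Fix $x\in S$ and put $\rho_j=2^jh$. Choose a finite Lipschitz partition of unity $(\theta_j)_{j\ge0}$ such that $|\nabla\theta_j|\le c/\rho_j$, $\theta_j=0$ outside $D(x,4\rho_j)$, and $\theta_j=0$ in $D(x,\rho_j)$ for $j\ge1$. By \eqref{ritz} and \eqref{int}, the functions $\phi_j=R_h(\theta_j\xi)$ satisfy
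\[
\|\phi_j\|\le\|\theta_j\xi\|+ch\|\theta_j\xi\|_{H^1}\le ch^2\|z\|_{H^2(D(x,5\rho_j))}\le ch^2\rho_j^{1-2/q}.
\]
For $j\ge1$, $\phi_j$ is discretely harmonic in $D(x,\rho_j)$. Lemma \ref{mean}, and an inverse inequality for $j=0$, give
\[
|R_h\xi(x)|\le ch^2\sum_{j\ge0}\rho_j^{-2/q}\le ch^{2-2/q}.\qedhere
\]
\end{proof}

\section{Regularity near the active set}\label{s5}
Let $f=\sum_{j\ge0}f_j$ be the Littlewood--Paley decomposition of a function on $\R^2$. The space $N^\sigma=B^\sigma_{2,\infty}$ has the norm $\sup_j2^{j\sigma}\|f_j\|_{L^2}$; on $S$ it is defined by charts. We use the following standard facts for $1<\sigma<2$, see \cite{Triebel}.
\begin{itemize}
\item $H^\sigma\subset N^\sigma\subset C^0\cap H^1$ and $N^{2+\sigma}\subset C^2$.
\item $N^\sigma$ is the real interpolation space $(H^1,H^2)_{\sigma-1,\infty}$.
\item A function $f\in H^1(\R^2)$ lies in $N^\sigma$ if and only if $\|\nabla f(\cdot+t)-\nabla f\|_{L^2}\le c|t|^{\sigma-1}$ for small $t\in\R^2$.
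\item $Az\in N^\sigma_\loc$ implies $z\in N^{2+\sigma}_\loc$.
\end{itemize}
All charts are isothermal, so that $\Delta_S$ is a smooth positive multiple of the Euclidean Laplacian $\Delta$.

The first lemma quantifies the flatness of a nonnegative function near its degenerate zeros.

\begin{lemma}\label{flat}
Let $1<\sigma<2$, $0\le W\in N^{2+\sigma}(\R^2)$ and $0<r\le1$. Let $D_i$ be discs of radius $r$ whose centers $z_i$ satisfy $W(z_i)=\Delta W(z_i)=0$, and suppose that no point lies in more than $n_0$ of them. Then
\[
\sum_i[W]_i^2\le c\,n_0\,r^{2\sigma}\|W\|_{N^{2+\sigma}}^2,\qquad\text{where}\quad[f]_i:=\sum_{k=0}^2r^{k-1}\|\nabla^kf\|_{L^\infty(D_i)} .
\]
\end{lemma}
\begin{proof}
Let $\|W\|_{N^{2+\sigma}}=1$, so that $\|W_j\|_{H^k}\le c2^{j(k-2-\sigma)}$ for $0\le k\le4$. The sum $V$ of the $W_j$ with $2^{-j}>r$ satisfies $\|V\|_{H^4}\le cr^{\sigma-2}$, because $\sigma<2$. By the Bramble--Hilbert lemma there are polynomials $P_i$ of degree at most three with
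\[
[V-P_i]_i\le cr^2\|V\|_{H^4(D_i)} .
\]
If $t=2^{-j}\le r$ and $k\le2$, the Sobolev inequality on discs of radius $t$ contained in $D_i$ gives
\[
\|\nabla^kW_j\|_{L^\infty(D_i)}\le c\big(t^{-1}\|W_j\|_{H^k(D_i)}+t\|W_j\|_{H^{k+2}(D_i)}\big).
\]
The $\ell^2$-norm of the right-hand side with respect to $i$ is at most $c\sqrt{n_0}\,t^{1+\sigma-k}$. This can be summed over $j$, because $\sigma>1$. Hence the numbers $\delta_i=[W-P_i]_i$ satisfy $\sum_i\delta_i^2\le cn_0r^{2\sigma}$.

It remains to show $[W]_i\le c\delta_i$. Since $W$ has a minimum at $z_i$, its gradient vanishes there. Its Hessian is positive semidefinite with trace zero, so it vanishes as well. Thus the second order Taylor polynomial of $P_i$ at $z_i$ is that of $P_i-W$, and its norm $[\,\cdot\,]_i$ is at most $c\delta_i$. The remaining part $Q_i$ of $P_i$ is a homogeneous cubic in $x-z_i$, and $[W-Q_i]_i\le c\delta_i$. From $W\ge0$ we obtain $Q_i\ge-cr\delta_i$ in $D_i$. As $Q_i$ is odd about $z_i$, it follows that $|Q_i|\le cr\delta_i$ in $D_i$. By scaling, $[Q_i]_i\le c\delta_i$.
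\end{proof}

For the rest of this section we assume (D). By \eqref{adj} and \eqref{pu}, the function $f=Aw$ satisfies in every chart in $\omega$
\begin{equation}\label{feq}
-\Delta f=\mu/\alpha+F,\qquad F\in L^2_\loc .
\end{equation}
Moreover $f$, $p/\alpha$ and $-u$ differ by functions in $H^2(\omega)$.

\begin{lemma}\label{interp}
Assume {\rm(D)}. If $u\in W^{1,s}_\loc(\omega)$, $2<s\le\infty$, then $p,Aw\in N^\sigma_\loc(\omega)$ with $\sigma=\frac32-\frac1{2s-2}$. If $u\in C^{0,\beta}_\loc(\omega)$, $0<\beta\le1$, the same holds with $\sigma=1+\frac\beta2$.
\end{lemma}
\begin{proof}
Let $\chi$ be smooth with compact support in a chart in $\omega$, and let $v=\chi u$. By \eqref{feq}, $\Delta v$ is a finite measure, so $\|v_j\|_{L^1}\le c2^{-2j}$. In the first case $\|v_j\|_{L^s}\le c2^{-j}$. With $\vartheta=\frac{s-2}{2s-2}$, H\"older's inequality gives
\[
\|v_j\|_{L^2}\le\|v_j\|_{L^1}^\vartheta\|v_j\|_{L^s}^{1-\vartheta}\le c2^{-j(1+\vartheta)} .
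\]
In the second case use $\|v_j\|_{L^\infty}\le c2^{-j\beta}$ and $\vartheta=\frac12$.
\end{proof}

We now derive regularity from the shape of $K$. We need three facts from planar potential theory.
\begin{itemize}
\item[(P1)] A set $O$ which meets all sufficiently small circles around $x$ is not thin at $x$. This means that $\liminf_{O\setminus\{x\}\ni z\to x}v(z)=v(x)$ for every $v$ which is superharmonic near $x$. A boundary point of a bounded open set is regular for the Dirichlet problem if the complement is not thin there \cite[Chapter 7]{AG}.
\item[(P2)] If the restriction of the logarithmic potential of a positive measure to the compact support of this measure is finite and continuous at a point, then the potential is continuous at that point \cite[Theorem 3.1.3]{Ransford}.
\item[(P3)] (Beurling) Let a closed set $C$ meet every circle $|z|=t$, $0\le t<\rho$. If $v$ is continuous for $|z|\le\rho$, zero on $C$ and harmonic in $\{|z|<\rho\}\setminus C$, then $|v(z)|\le c(|z|/\rho)^{1/2}\max|v|$ with an absolute constant $c$ \cite[Section 4.5]{Ransford}.
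\end{itemize}
The use of (P2) for fourth order obstacle problems is due to Caffarelli and Friedman \cite{CF}. The translation argument in part (ii) below is the one used for Lipschitz domains by Savar\'e \cite{Savare}.

\begin{lemma}\label{shape}
Assume {\rm(D)}.

{\rm(i)} If $K$ is a finite union of closures of connected open sets, then $u\in C^{0,1/2}_\loc(\omega)$ and $Aw=0$ on $K$.

{\rm(ii)} If $K$ is the closure of an open set with Lipschitz boundary, then in addition $p,Aw\in N^{3/2}_\loc(\omega)$.
\end{lemma}
\begin{proof}
(i) By \eqref{feq}, $f=Aw$ is locally the sum of a superharmonic logarithmic potential of $\mu/\alpha$ and a function in $H^2\subset C^0$. This representative of $f$ is at each point the limit of its mean values, so it vanishes everywhere in the interior of $K$. By the assumption on $K$ there is $\rho_0>0$ such that, in a fixed finite atlas, the interior of $K$ meets every circle of radius $0<t\le\rho_0$ around a point of $K$. So $f=0$ on $K$ by (P1), and $f$ is continuous by (P2).

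Place a point of $K$ at the origin. Let $\Omega=\{|z|<\rho_0\}\setminus K$ and $\rho_k=2^{-k}\rho_0$. By (P1) all boundary points of $\Omega$ are regular. For $k\ge0$ let $v_k$ be the Green potential in $\Omega$ of the restriction of $F$ to $\{\rho_{k+1}\le|z|<\rho_k\}$, extended by zero. The Green function of $\Omega$ is at most $\frac1{2\pi}\log(2\rho_0/|z-z'|)$, so the Cauchy--Schwarz inequality gives $|v_k|\le c(k+1)\rho_k$. The function $v_k$ is continuous, and it is harmonic in $\{|z|<\rho_{k+1}\}\setminus K$. Therefore
\[
|v_k(z)|\le c(k+1)\rho_k^{1/2}|z|^{1/2},
\]
by (P3) if $|z|<\rho_{k+1}$ and trivially otherwise. We can also apply (P3) to $f-\sum_kv_k$, which is harmonic in $\Omega$. Summation gives $|f(z)|\le c|z|^{1/2}$, uniformly with respect to the chosen point. Thus $|f|\le c\dist(\cdot,K)^{1/2}$ near $K$.

Let $x$ be near $K$ with $\dist(x,K)=2t>0$. Interior estimates for $-\Delta f=F$ bound the $C^{0,1/2}$-seminorm of $f$ on the disc of radius $t$ around $x$ by
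\[
c\Big(t^{-1/2}\sup_{|z-x|<2t}|f(z)|+t^{1/2}\|F\|_{L^2}\Big)\le c .
\]
The last two bounds show that $f$ is of class $C^{0,1/2}$ near $K$. Away from $K$ it is locally in $H^2\subset C^{0,1/2}$.

(ii) The open set has finitely many components, so (i) applies, and $f\in H^1_\loc(\omega)$ by Lemma \ref{interp}. Away from $\partial K$ the function $f$ is locally in $H^2$. Near a point of $\partial K$ choose coordinates in which $K=\{x_2\le\gamma(x_1)\}$ with $\gamma$ Lipschitz. Let $v=\chi f$, where $\chi$ is smooth with small support. Then $-\Delta v=\chi\mu/\alpha+\tilde F$ with $\tilde F\in L^2$.

For small $t$ in an open cone around $(0,-1)$, the function $v_t=v(\cdot+t)$ vanishes on $K\cap\supp\chi$. The difference $v-v_t$ lies in $H^1\cap C^0$ and has compact support, so by mollification it is an admissible test function. Since $\|\nabla v_t\|_{L^2}=\|\nabla v\|_{L^2}$,
\[
\|\nabla(v-v_t)\|_{L^2}^2=2\int\nabla v\cdot\nabla(v-v_t)=2\int\tilde F(v-v_t)\le c|t| .
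\]
Every small vector $t$ is a difference of two vectors of the cone of length at most $c|t|$. Hence $v\in N^{3/2}$.
\end{proof}

\section{Finite Element Discretization of the optimization problem}\label{s6}
Let $b_h=I_hb$ or $b_h=G_hAb$. The two choices agree for constant $b$, since $G_h1=1$. The discrete problem is
\begin{equation}\label{Ph}
\min_{v\in U_{ad}}J_h(v):=\frac12(G_hBv-y_0,G_hBv-y_0)_h+\frac\alpha2\|v-u_0\|_U^2\qquad\text{subject to}\quad G_hBv\le b_h .
\end{equation}
The constraint holds on $S$ if and only if it holds at the nodes. For $b_h=I_hb$ this is the scheme of \cite{AHK}. There $u_0$ may be replaced by an approximation $u_{0,h}$, which changes the solution by at most $\|u_0-u_{0,h}\|_U$. If \eqref{Ph} has a feasible point, it has a unique solution $u_h$, and we put $y_h=G_hBu_h$.

The following inequality is in the spirit of Falk \cite{Falk}. With $\ell$ from \eqref{adj} let
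\[
\varepsilon_h=\sup_{\|f\|\le1}|\ell(Gf-G_hf)| .
\]

\begin{lemma}\label{falk}
If $v$ is feasible for \eqref{Ph}, then
\[
\|u-u_h\|_U^2\le c\Big(\|v-u\|_U^2+\varepsilon_h^2+h^4+(\lambda,v-u)_U+\int_S(b_h-G_hBv)\,d\mu\Big).
\]
\end{lemma}
\begin{proof}
Let $e=v-u_h$. Since $J_h'(u_h)e\ge0$, we obtain from \eqref{geo} and \eqref{Gh}
\[
\alpha\|e\|_U^2\le J_h'(v)e\le(y-y_0,G_hBe)+\alpha(u-u_0,e)_U+c\big(\|v-u\|_U+h^2\big)\|e\|_U .
\]
By \eqref{adj} we have $\ell(G_hBe)\le(p,Be)+c\varepsilon_h\|e\|_U$. Hence the sum of the first two terms on the right is at most
\[
(\lambda,e)_U-\int_SG_hBe\,d\mu+c\varepsilon_h\|e\|_U .
\]
Here $(\lambda,e)_U\le(\lambda,v-u)_U$ by \eqref{vi}, and $-G_hBe=y_h-G_hBv\le b_h-G_hBv$. The claim follows with Young's inequality.
\end{proof}

The next lemma is the central step. It will provide a feasible control for which the last two terms in Lemma \ref{falk} vanish.

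\begin{lemma}\label{key}
Let $1<\sigma<2$ and let $\omega\supset K$ be open. Suppose that $Aw\in N^\sigma_\loc(\omega)$ and $Aw=0$ on $\Lambda$. Then there is $g\in L^\infty(\omega)$ with
\[
\|g\|+h\|g\|_\infty\le ch^\sigma
\]
such that $w_h=G_h(Aw-g)$ is nonnegative on $S$ and vanishes on $\Lambda$.
\end{lemma}
\begin{proof}
\emph{Step 1: decomposition of $w$.}
Choose finitely many charts in $\omega$, each with a smooth compactly supported function $\chi\ge0$, and $0<d_0\le1$, such that every disc $D(z,4d_0)$, $z\in K$, lies in one of the sets $\{\chi=1\}$. By elliptic regularity the functions $W=\chi w$ belong to $N^{2+\sigma}(\R^2)$. Put
\[
r(x)=\tfrac1{20}\min\{d_0,\dist(x,\Lambda)\},
\]
where the distance to the empty set is $\infty$. Take a maximal family of disjoint discs $D(x_i,r_i/4)$ with $x_i\notin\Lambda$ and $r_i=r(x_i)$. Since $r$ is $\frac1{20}$-Lipschitz, the discs $D(x_i,r_i)$ cover $S\setminus\Lambda$, while the discs $D(x_i,10r_i)$ miss $\Lambda$ and have bounded overlap. Hence there is a partition of unity $(\chi_i)$ on $S\setminus\Lambda$ in which $\chi_i$ is a cutoff of scale $r_i$ supported in $D(x_i,2r_i)$. With $w_i=\chi_iw\ge0$ we have $w=\sum_iw_i$ on all of $S$.

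Let $I$ be the set of indices with $\dist(x_i,K)<d_0$, and put $\kappa_i=\|w_i\|_{W^{2,\infty}}$ for $i\in I$. We claim that
\begin{equation}\label{whit}
\sum_{i\in I,\ \rho\le r_i<2\rho}r_i^2\kappa_i^2\le c\rho^{2\sigma}\qquad\forall\rho>0 .
\end{equation}
If $\rho$ is bounded from below, only finitely many indices occur, and the claim follows from $w\in C^2(\omega)$. For small $\rho$ choose $z_i\in\Lambda$ nearest to $x_i$. In the chart belonging to $z_i$, the support of $\chi_i$ lies in a disc $D_i$ of radius $c\rho$ around $z_i$. For the indices in \eqref{whit} these discs have bounded overlap, because the discs $D(x_i,\rho/4)$ are disjoint. We have $W(z_i)=\Delta W(z_i)=0$, and $r_i\kappa_i\le c[W]_i$ by the product rule. Lemma \ref{flat}, applied in each chart, gives \eqref{whit}.

We split $I$ into $I_0=\{i\in I:r_i<4h\}$ and the finite set $I_1=I\setminus I_0$, and write
\[
w=w_\flat+\sum_{i\in I_1}w_i+w_*,\qquad w_\flat=\sum_{i\in I_0}w_i,\qquad w_*=\sum_{i\notin I}w_i .
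\]

\emph{Step 2: the pieces below the mesh size.}
By \eqref{whit} and the bounded overlap, the series for $w_\flat$ converges in $H^2(S)$, and
\begin{equation}\label{small}
\|Aw_\flat\|^2\le c\sum_{i\in I_0}r_i^2\kappa_i^2\le ch^{2\sigma},\qquad\|Aw_\flat\|_\infty\le c\sup_{i\in I_0}\kappa_i\le ch^{\sigma-1}.
\end{equation}
For small $h$ the support of $w_\flat$ lies in $K^{d_0/4}$.

\emph{Step 3: the pieces with $i\in I_1$.}
Fix $q<\infty$ with $2-2/q>\sigma$. Let $\phi_i=G_hAw_i$. By Lemma \ref{linf},
\[
t_i:=\|\phi_i-w_i\|_\infty\le ch^{2-2/q}r_i^{2/q}\kappa_i .
\]
Let $\eta_i$ be a cutoff of scale $r_i$ which equals $1$ on $D(x_i,4r_i)$ and is supported in $D(x_i,5r_i)$, and set
\[
v_i=I_h\big(\eta_i(\phi_i+t_i)\big).
\]
Then $v_i\ge\eta_iw_i=w_i$ at all nodes, and $v_i=0$ on $\Lambda$.

We apply Lemma \ref{cut} to $\eta_i$ and $\phi_i$. The set $Z^{r_i}$ lies in $D(x_i,7r_i)\setminus D(x_i,2r_i)$. There $\phi_i$ is discretely harmonic and $|\phi_i|\le t_i$. Moreover $\eta_i=1$ on all triangles which meet $\supp w_i$, so that $a_h(\phi_i,I_h(\eta_i\varphi))=(Aw_i,\varphi)_h$. Let $Y_i$ be the union of the triangles which meet $\supp\eta_i$. We obtain
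\[
|a_h(I_h(\eta_i\phi_i),\varphi)-(Aw_i,\varphi)_h|\le cr_i^{-1}t_i\|\varphi\|_{Y_i}\qquad\forall\varphi\in X_h.
\]
From \eqref{comm} and \eqref{comm2} with $\phi=1$ we also get $|a_h(I_h\eta_i,\varphi)|\le cr_i^{-1}\|\varphi\|_{Y_i}$. By the Riesz representation theorem, $v_i=G_h(Aw_i+g_i)$, where $g_i$ is elementwise linear, vanishes outside $Y_i\subset D(x_i,6r_i)\subset\omega$, and satisfies
\[
\|g_i\|\le cr_i^{-1}t_i\le c(h/r_i)^{2-2/q}r_i\kappa_i .
\]
The bounded overlap, \eqref{whit} and the choice of $q$ give
\begin{equation}\label{large}
\Big\|\sum_{i\in I_1}g_i\Big\|^2\le c\sum_{j\ge2}2^{-j(4-4/q)}(2^jh)^{2\sigma}\le ch^{2\sigma}.
\end{equation}

\emph{Step 4: the part away from $K$.}
For $i\notin I$ we have $r_i=d_0/20$. So $w_*$ is a finite sum, belongs to $H^2(S)$, does not depend on $h$, and vanishes in $K^{9d_0/10}$. Fix a smooth function $0\le\eta_*\le1$ which is $0$ in $K^{d_0/4}$ and $1$ outside $K^{d_0/2}$, and set $v_*=I_h(\eta_*G_hAw_*)$. As in Step 3, Lemma \ref{cut} with $r=d_0/4$ gives $v_*=G_h(Aw_*+g_*)$ with an elementwise linear $g_*$ supported in $\omega$. By \eqref{Gh},
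\begin{equation}\label{far}
\|g_*\|\le c\|G_hAw_*-w_*\|\le ch^2,
\end{equation}
and $v_*\ge w_*-ch$ at all nodes. The function $v_*$ vanishes at the nodes in $K^{d_0/4}$, and hence on $\Lambda$.

\emph{Step 5: conclusion.}
Put $g=Aw_\flat-g_*-\sum_{i\in I_1}g_i$. Then
\[
w_h=G_h(Aw-g)=v_*+\sum_{i\in I_1}v_i ,
\]
and this function vanishes on $\Lambda$. At the nodes in $K^{d_0/4}$ every summand is nonnegative. At the other nodes $w_\flat=0$, so $w_h\ge w-ch$. This is positive for small $h$, since $w$ has a positive lower bound outside $K^{d_0/4}$. The bounds for $g$ follow from \eqref{small}, \eqref{large}, \eqref{far} and the inverse inequality for elementwise linear functions.
\end{proof}

\section{Error estimates}\label{s7}
\begin{theorem}\label{main}
Let $u$ be the solution of \eqref{P}. For small $h$, problem \eqref{Ph} has a unique solution $u_h$, and the following holds.

{\rm(i)} If $Bu\in L^q(S)$, $2\le q<\infty$, then for both choices of $b_h$
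\[
\|u-u_h\|_U+\|y-y_h\|_{H^1(S)}\le ch^{1-\frac1q}.
\]
In particular the error is at most $ch^{\frac32-\frac1s}$ if $Bu\in W^{1,s}(S)$, $1<s<2$.

{\rm(ii)} Let $b_h=G_hAb$ and assume {\rm(C)}. Suppose that $p$ and $Bu-Ab$ belong to $N^\sigma_\loc(\omega)$ for some $1<\sigma<2$, and that
\begin{equation}\label{contact}
Bu-Ab=0\quad\text{on }\supp\mu .
\end{equation}
Then
\begin{equation}\label{rate}
\|u-u_h\|_U+\|y-y_h\|_{L^2(S)}\le ch^\sigma,\qquad\|y-y_h\|_{H^1(S)}\le ch .
\end{equation}
\end{theorem}

As seen in the proof of Lemma \ref{flat}, condition \eqref{contact} says that $y$ and $b$ agree to second order on $\supp\mu$. It holds automatically if $K$ is the closure of its interior, because $Bu-Ab=-Aw$ is continuous in $\omega$ and vanishes in that interior.

\begin{proof}
By \eqref{Gh} and the $H^1$-stability of $G_h$,
\begin{equation}\label{state}
\|y-y_h\|_{H^k}\le c\big(h^{2-k}+\|u-u_h\|_U\big),\qquad k=0,1 .
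\end{equation}
So it suffices to estimate the controls.

(i) Elliptic regularity gives $y\in W^{2,q}(S)$. By Lemma \ref{linf} and \eqref{int},
\[
\|G_hBu-y\|_\infty+\|b_h-b\|_\infty\le c_1h^{2-2/q}.
\]
By \eqref{slater} and \eqref{Gh} there is $c_2>0$ with $G_hB\bar u\le b_h-c_2$ for small $h$. Put $t=c_1c_2^{-1}h^{2-2/q}$. Then $v=(1-t)u+t\bar u$ is feasible for \eqref{Ph}. Since $q=2$ is always admissible, this proves the existence of $u_h$. Furthermore
\[
\|v-u\|_U+\|b_h-G_hBv-w\|_\infty\le ct,\qquad\int_Sw\,d\mu=0,
\]
and $\varepsilon_h\le ch$ by \eqref{Gh}. Lemma \ref{falk} yields $\|u-u_h\|_U^2\le ch^{2-2/q}$. The last assertion follows from the embedding $W^{1,s}(S)\subset L^q(S)$ with $\frac1q=\frac1s-\frac12$.

(ii) Take $g$ and $w_h$ from Lemma \ref{key} and put $v=u+Eg$. Since $\|g\|_\infty\le ch^{\sigma-1}$, we have $v\in U_{ad}$ for small $h$. Moreover
\[
b_h-G_hBv=G_h(Ab-Bu-g)=w_h .
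\]
Thus $v$ is feasible and the integral in Lemma \ref{falk} vanishes. By \eqref{lam} also $(\lambda,v-u)_U=0$. Therefore
\[
\|u-u_h\|_U\le c(h^\sigma+\varepsilon_h).
\]
It remains to bound $\varepsilon_h$. By \eqref{adj} we have $p\in H^2_\loc(S\setminus K)$, so $p\in N^\sigma(S)$. Hence we can write $p=p_1+p_2$ with $\|p_1\|_{H^1}+h\|p_2\|_{H^2}\le ch^{\sigma-1}$. By mollification, \eqref{adj} gives $\ell(z)=a(p,z)$ for all $z\in H^1(S)\cap C^0(S)$. For $z=Gf-G_hf$ we conclude from \eqref{Gh} that
\[
|\ell(z)|=|a(p_1,z)+(Ap_2,z)|\le c\big(h\|p_1\|_{H^1}+h^2\|p_2\|_{H^2}\big)\|f\|\le ch^\sigma\|f\| .
\]
This shows $\varepsilon_h\le ch^\sigma$.
\end{proof}

\begin{corollary}\label{cor}
Assume {\rm(D)} and let $b_h=G_hAb$. Then \eqref{rate} holds
\begin{itemize}
\item[\rm(a)] with $\sigma=\frac32-\frac1{2s-2}$, if $u\in W^{1,s}(\omega)$, $2<s\le\infty$, and \eqref{contact} holds;
\item[\rm(b)] with $\sigma=1+\frac\beta2$, if $u\in C^{0,\beta}_\loc(\omega)$, $0<\beta\le1$, and \eqref{contact} holds;
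\item[\rm(c)] with $\sigma=\frac54$, if $K$ is a finite union of closures of connected open sets;
\item[\rm(d)] with $\sigma=\frac32$, if $K$ is the closure of an open set with Lipschitz boundary.
\end{itemize}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from Theorem \ref{main}(ii) and Lemma \ref{interp}. By Lemma \ref{shape}(i), part (c) is the case $\beta=\frac12$ of (b). Part (d) follows from Theorem \ref{main}(ii) and Lemma \ref{shape}(ii).
\end{proof}

\section{Sharpness of the estimates}\label{s8}
In this section $U=U_{ad}=L^2(S)$, $B=\mathrm{id}$, $\alpha=1$ and $u_0=b=0$. Then (D) holds and \eqref{Ph} is the scheme of \cite{AHK}.

\begin{proposition}
{\rm(i)} There are a surface, a Lipschitz function $y_0$ and quasi-uniform meshes such that $K$ is the closure of a smooth domain, $u\in W^{1,\infty}(S)$, and $\|u-u_h\|\ge ch^{3/2}$ with $c>0$.

{\rm(ii)} On the same surface and meshes there is a Lipschitz function $y_0$ such that $u\in W^{1,\infty}(S)$, \eqref{contact} fails, and $\|u-u_h\|\ge ch$ with $c>0$.

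{\rm(iii)} Let $2<s<\infty$ and $\sigma=\frac32-\frac1{2s-2}$, and let $S$ contain an open piece of a plane. For every quasi-uniform family of meshes there is $y_0\in L^\infty(S)$ such that $u\in W^{1,s}(S)$, \eqref{contact} holds, and $\|u-u_h\|\ge ch^\sigma|\log h|^{-2}$ with $c>0$ along a sequence $h\to0$.
\end{proposition}
\begin{proof}
Suppose that $0\le w\in H^2(S)$ and $A^2w=\mu+F$, where $F\in L^2(S)$ and $\mu\ge0$ is a finite measure carried by $\{w=0\}$. Then $y=-w$ and $p=-u=Aw$ solve the system of Theorem \ref{kkt} for $y_0=-w-F$. So it suffices to prescribe $w$.

Adding an element of $\ker G_h$ to $u_h$ does not change $y_h$. Hence $u_h\in(\ker G_h)^\perp=m_hX_h$, and by \eqref{geo}
\begin{equation}\label{best}
\|u-u_h\|\ge\inf_{\varphi\in X_h}\|u-\varphi\|-ch^2 .
\end{equation}

For (i) and (ii) let $S$ be the torus $(\rho(\theta)\cos\psi,\rho(\theta)\sin\psi,\sin\theta)$, where $\rho=2+\cos\theta$. On functions of $\theta$ we have $Az=-\rho^{-1}(\rho z')'+z$. Let $k=2\pi/n$ and take the nodes $\theta_j=(j+\frac14)k$, $\psi_l=lk$. They span planar trapezoids, which we cut along corresponding diagonals. The mesh size $h$ is comparable to $k$.

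(i) Let $w=\max(\sin\theta,0)^3$. Then $\mu$ is six times the arc length on the circles $\theta=0$ and $\theta=\pi$. The function $F$ equals $A^2\sin^3\theta$ for $0<\theta<\pi$ and zero elsewhere. It is Lipschitz, because $A^2\sin^3\theta$ is odd and periodic.

On the $2n$ flat triangles between $\theta_{-1}$ and $\theta_0$ we have $u=6\max(x_3,0)+O(h^2)$. At their vertices $x_3$ takes the values $-\sin(3k/4)$ and $\sin(k/4)$. Transformation to a reference triangle shows that on each of them the $L^2$-distance of $u$ from the linear functions is at least $ch^2$. Summing the squares and using \eqref{best}, we obtain (i).

(ii) Let $w=\sin^2(\theta/2)+|\sin(\theta/2)|^3$. Now $\mu$ is $\frac32$ times the arc length on the circle $\theta=0$, and $u=\frac12$ there. The function $F$ is even and smooth on $[0,2\pi]$, hence Lipschitz. Put $\delta=\|u-u_h\|+h^2$. By \eqref{state}, $\|y-y_h\|\le c\delta$.

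By uniqueness, $y_h$ is invariant under the rotation by the angle $k$. So it has a single value $Y_j$ at the nodes with $\theta=\theta_j$. Let $\bar\theta_j=\theta_j+k/2$ and $Y_j'=(Y_{j+1}-Y_j)/k$. We first show that
\begin{equation}\label{slope}
Y_j'=y'(\bar\theta_j)+O(\delta).
\end{equation}
The trapezoids between $\theta_j$ and $\theta_{j+1}$ have height $k(1+O(k^2))$ and mean width $k\rho(\bar\theta_j)(1+O(k^2))$. Test the discrete state equation with the function $\varphi\in X_h$ which is $1$ at the nodes on $\theta_{i+1},\dots,\theta_j$ and $0$ at all others. With numbers $c_j=2\pi\rho(\bar\theta_j)+O(k^2)$ this gives
\begin{align*}
c_iY_i'-c_jY_j'=(u_h-y_h,\varphi)_h&=\int_{\{\bar\theta_i<\theta<\bar\theta_j\}}(u-y)+O(\delta)\\
&=2\pi(\rho y')(\bar\theta_i)-2\pi(\rho y')(\bar\theta_j)+O(\delta).
\end{align*}
For the second equality we used that $u-y$ is Lipschitz and that, on the two transition strips, $\varphi$ is linear in $\theta$ up to $O(h)$. Thus $Y_j'-y'(\bar\theta_j)=C_h/c_j+O(\delta)$ with $C_h$ independent of $j$. The mean of the $Y_j'$ is zero, and the mean of the $y'(\bar\theta_j)$ is $O(k^2)$, since $y\in W^{3,\infty}$. Hence $C_h=O(\delta)$, which proves \eqref{slope}.

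Suppose that $\delta/h\to0$ along a sequence. We have $|\bar\theta_j|\ge k/4$, and $y'(\theta)/\theta\le-c<0$ for $0<|\theta|\le1$. So \eqref{slope} shows that $Y_j<Y_0\le0$ if $j\ne0$ and $|\theta_j|\le1$. At the remaining nodes $y_h<0$ by uniform convergence. Thus only nodes on $\theta=\theta_0$ can be active.

Let $t_h$ be the common value of $G_hA\sin\theta$ at these nodes. By Lemma \ref{linf} with $q=4$ we have $t_h=k/4+O(h^{3/2})$. For $g=A\sin\theta-t_h$ the function $G_hg$ vanishes at these nodes, so $u_h\pm\varepsilon g$ is feasible for small $\varepsilon$. Using \eqref{adj} and $p=-u$ we conclude
\[
0=J_h'(u_h)g=(y-y_0,Gg)+(u,g)+O(\delta)=-\int_SGg\,d\mu+O(\delta)=t_h\mu(S)+O(\delta).
\]
This contradicts $\delta/h\to0$.

(iii) Let $\gamma=2\sigma-2=\frac{s-2}{s-1}\in(0,1)$. Define $\Psi(t)=(t^2+1)\log t-t^2+1$ for $t\ge1$ and $\Psi(t)=0$ for $t\le1$. Then $\Psi\in C^2$ is convex and nonnegative, and $\Delta\Psi(|x|)=4\log^+|x|$. Let $\zeta\ge0$ be smooth, equal to $1$ on $[0,\frac12]$ and zero on $[\frac34,\infty)$.

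Take a sequence of disjoint squares in a compact part of the planar piece. To each square $Q$, of side length $l$, assign a small mesh size $h$ of the family with $|\log h|\ge1/l$. Put $L=h^{\gamma/2}$ and $m=h^\gamma/|\log h|$. Place $n$ disjoint discs of radius $L$ in $Q$, with $n$ comparable to $l^2h^{-\gamma}$. On such a disc with center $z$ let
\[
w(x)=mh^2\,\Psi(|x-z|/h)\,\zeta(|x-z|/L),
\]
and let $w=0$ outside all the discs.

For $|x-z|\le L/2$ we have $\Delta w=4m\log^+(|x-z|/h)$. There $\Delta^2w$ is a positive measure of mass $8\pi m$ on the circle $|x-z|=h$. For $L/2\le|x-z|\le L$ the derivatives of $w$ up to order four are uniformly bounded, because $m|\log h|=L^2$. Therefore $F$ is bounded, and
\[
\mu(Q)+\|Aw\|_{W^{1,s}(Q)}^s\le cn\big(m+m^sh^{2-s}+L^2\big)\le cl^2 .
\]
Summation over the squares shows that $\mu$ is finite and $u\in W^{1,s}(S)$. The function $u$ vanishes on all the circles, and by continuity on $\supp\mu$.

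Now consider the mesh assigned to $Q$. A triangle $\tau$ containing a point at distance $3h$ from a center $z$ lies in $2h\le|x-z|\le4h$ and contains a disc of radius $\gamma_0h$. On $\tau$ we have $m_h=1$, so $u_h$ is linear, whereas $u=4m\log(|x-z|/h)+O(mh^2)$. By scaling and compactness, $\|u-u_h\|_\tau\ge cmh$. Hence
\[
\|u-u_h\|^2\ge cnm^2h^2\ge cl^2h^{2+\gamma}|\log h|^{-2}\ge ch^{2\sigma}|\log h|^{-4}.\qedhere
\]
\end{proof}

Thus the exponents in Corollary \ref{cor}(a) and (d) cannot be increased, and no order above one holds in general without \eqref{contact}. We do not know whether the exponent $\frac54$ in Corollary \ref{cor}(c) is sharp.

\end{document}
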